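# The Total-Variation Threshold for Antichain Directions of Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Each pair among $N$ random points in $\mathbb R^d$ is comparable under exactly one of the $2^{d-1}$ orthant orders, counted up to reversal. Put $\lambda_N=\binom N2 2^{1-d}$. Pan (2026) proved that the number of orders missed by all pairs has a Poisson limit when $\lambda_N-(d-1)\ln2$ converges, and left the joint law open. We determine when the entire missed set is approximately Poisson. Uniformly for $\lambda_N\ge1$, its total-variation distance from the product law with the same marginals is
$$2\Phi(s_N/2)-1+o(1),\qquad s_N=N^3e^{-\lambda_N}(5/18)^{d/2}.$$
The distance therefore tends to zero iff $\lambda_N-\frac d2\ln\frac{20}9-\frac32\ln d\to\infty$. This threshold lies at about $57.6\%$ of the covering intensity, where the expected number of missed orders is still of order $d^{-3/2}(9/5)^{d/2}$. In the covering window the distance is $O(d^{3/2}2^{-d/2})$.

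**Keywords:** orthant orders, antichains, Poisson process approximation, total variation, comparability learning

## 1 Setting and notation

Two points $x,y\in\mathbb R^d$ without ties are comparable in the orthant order of direction $\sigma\in\{-1,1\}^d$ iff $\operatorname{sgn}(x-y)=\pm\sigma$. Let $\mathcal C$ be the set of the $m=2^{d-1}$ classes $\{\pm\sigma\}$, and let $\chi(x,y)$ be the class of $\operatorname{sgn}(x-y)$. Call $y$ a *$\tau$-partner* of $x$ if $\chi(x,y)=\tau$. A set containing no such pair is *$\tau$-free*, that is, an antichain in direction $\tau$.

**Random model.** The points $X_1,\dots,X_N$ are i.i.d. with independent continuous coordinates. Only ranks matter, so we take them uniform on $[-1,1]^d$. All integrals use this probability measure. Put
$$I_\tau=\mathbf 1[\{X_1,\dots,X_N\}\text{ is $\tau$-free}],\qquad Z_N=\sum_\tau I_\tau,\qquad \lambda=\lambda_N=\tbinom N2/m .$$
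By symmetry $p=p_N=\mathbb EI_\tau$ does not depend on $\tau$. For $b\in[0,1]^{\mathcal C}$, let $\pi_b$ be the product Bernoulli law with means $b$; a scalar stands for a constant vector. We study
$$D_N=d_{\rm TV}(\mathcal L(I),\pi_p),\qquad s_N=N^3e^{-\lambda_N}(5/18)^{d/2}.$$
The main result, Theorem 5.3, is that $D_N=2\Phi(s_N/2)-1+o(1)$, where $\Phi$ is the standard normal distribution function.

**Earlier work.** Theorem 5.1 of Pan (2026) locates the disappearance of the last missed class at $\lambda_N=(d-1)\ln2$. It gives a law of large numbers for $Z_N$ below this value and a Poisson limit at it, using moments of fixed order. Section 8 there leaves open the approximation of the whole class set in total variation.

For a single direction, Ilienko and Jin (2026) and Bhattacharjee et al. (2026) obtain limit laws for the number of dominated points. The analogous question of independence for the uncovered set of a random walk is studied by Miller and Sousi (2017) and Prévost et al. (2023). A Gaussian total-variation profile appears for Wishart matrices in Rácz and Richey (2019).

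**Sources of the method.** Suen's inequality is used as in Pan (2026). Following a multilinear test function along a martingale is an idea of Chattopadhyay et al. (2019) and Raz and Tal (2019); Chattopadhyay et al. (2020) combine it with Taylor remainders. We apply it to the conditional probabilities of being missed, inside a Lindeberg replacement.

**Conventions.** Until Theorem 5.3 we assume that $d$ is large and $1\le\lambda\le d$, so that
$$2m\le N^2\le3dm .$$
Estimates are uniform in this range. Put $\eta=e^{-d/200}$ and $\delta=d^{-4}$. Vector operations are coordinatewise. For a vector $a$ and an index set $T$, write $a_T=\prod_{\tau\in T}a_\tau$. For a symmetric matrix $w$ and $T=\{\sigma,\tau\}$, write $w_T=w_{\sigma\tau}$. An unqualified $\sum_T$ runs over the two-element subsets of $\mathcal C$. Expectation under a law $Q$ is written $Q[\cdot]$.

## 2 Tools

### 2.1 Pair correlations

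For a uniform point $X$, define
$$g_\sigma(x)=m\,\mathbb P(\chi(x,X)=\sigma)=\frac12\sum_\pm\prod_i(1\pm\sigma_ix_i),$$
$$w_{\sigma\tau}=\int g_\sigma g_\tau=\frac12\sum_\pm\prod_i\Big(1\pm\frac{\sigma_i\tau_i}3\Big).$$
Then $\int g_\sigma=1$, $\sum_\tau g_\tau=\sum_\tau w_{\sigma\tau}=m$, and $0\le w_{\sigma\tau}\le(4/3)^d$. Two pairs sharing one point have classes $\sigma,\tau$ with probability $w_{\sigma\tau}/m^2$. Put
$$\beta^2=m^{-2}\sum_Tw_T^2,\qquad \Lambda=(N/m)^2w,\qquad\text{so that}\quad\sum_T\Lambda_T^2=(N^2\beta/m)^2 .$$

**Lemma 2.1 (Three-point estimates)** *We have $\beta^2=\frac14(10/9)^d(1+O(\eta))$. If $x,y,z$ are independent uniform points, $\sigma=\chi(x,y)$ and $\tau=\chi(x,z)$, then*
$$\mathbb E[w_{\sigma\tau};\ \sigma,\tau,\chi(y,z)\text{ distinct}]=2\beta^2(1+O(\eta)),$$
$$\mathbb E\big[w_{\sigma\tau}(g_\sigma(v)+g_\tau(v))\big]\le2(14/9)^d\qquad(v\in\{x,y,z\}).$$

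**Proof** Expand $w_{\sigma\tau}=\sum_S3^{-|S|}\sigma_S\tau_S$ over even subsets $S\subseteq[d]$. Orthogonality gives
$$m^{-2}\sum_{\sigma,\tau}w_{\sigma\tau}^2=\tfrac12\big((10/9)^d+(8/9)^d\big).$$
The diagonal contributes $O((8/9)^d)$, which proves the first claim.

For the random classes, $\mathbb E[w_{\sigma\tau};\sigma\ne\tau]=2\beta^2$. Two of the three classes coincide with probability $O((2/3)^d)$, and $w\le(4/3)^d$. This proves the second claim.

In one coordinate, put $a=\operatorname{sgn}(x-y)$ and $a'=\operatorname{sgn}(x-z)$. Then $\mathbb Eaa'=1/3$ and $|\mathbb Eav|,|\mathbb Ea'v|\le1/3$. Hence
$$\mathbb E(1\pm aa'/3)(1\pm av)\le1+\tfrac19+\tfrac13+\tfrac19=\tfrac{14}9 .$$
Multiply over coordinates and average over the signs. The term with $g_\tau$ is symmetric. ∎

Since $\ln(\sqrt2/1.4)>1/100$, we have
$$d^{O(1)}(N/m)(14/9)^d=O(\eta\beta^2).\tag{1}$$

### 2.2 Suen's inequality for overlapping samples

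We use Suen (1990) and Janson (1998, Theorems 2 and 8), in the form of Pan (2026, Lemma 3.1). Let indicators $J_i$ with means $p_i\le\frac12$ have a dependency graph, meaning that disjoint families with no edge between them are independent. Let $\Delta$ and $\Delta'$ be the sums of $\mathbb EJ_iJ_j$ and of $p_ip_j$ over its edges, and let $\Delta''=\max_i\sum_{j\sim i}p_j$. Then
$$\big(1-\Delta'e^{4\Delta''}\exp(\Delta e^{4\Delta''})\big)\prod_i(1-p_i)\le\mathbb P\Big(\sum_iJ_i=0\Big)\le\exp\Big(-\sum_ip_i+\Delta e^{2\Delta''}\Big).$$

**Lemma 2.2 (Joint freeness)** *Fix $k$. Let $A_1,\dots,A_k$ be prescribed subfamilies of a family of independent uniform points, each of size $N-O(1)$, with arbitrary overlaps. For distinct classes $\tau_1,\dots,\tau_k$,*
$$\mathbb P(A_j\text{ is $\tau_j$-free for all }j)=e^{-k\lambda}(1+O(\eta))=p^k(1+O(\eta)).$$
*A family of at least $N/2-1$ points is $\tau$-free with probability at most $e^{-1/5}$.*

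**Proof** For each pair of points, take the indicator that its class equals $\tau_j$ for some $A_j$ containing the pair. Join pairs that share a point. The classes are distinct, so the means sum to $k\lambda+O(N/m)$. Moreover
$$\Delta,\Delta'=O(N^33^{-d}),\qquad \Delta''=O(N/m),\qquad \sum_i p_i^2=O(N^2/m^2),$$
and all three bounds are $O(\eta)$. This gives the first equality, whose case $k=1$ gives the second. For $\lceil N/2-1\rceil$ points the means sum to at least $1/4-o(1)$, which gives the last claim. ∎

### 2.3 Stars with matching classes

Let $\mu_k=\mathbb E(1+UU')^k$, where $U,U'$ are independent and uniform on $[-1,1]$. Then
$$(\mu_0,\dots,\mu_6)=\Big(1,\ 1,\ \frac{10}9,\ \frac43,\ \frac{128}{75},\ \frac{104}{45},\ \frac{2416}{735}\Big).$$
Direct evaluation gives
$$\frac{2^{1+k/2}}{k+2}<\mu_k\quad(1\le k\le6),\qquad \mu_k^{1/k}\Big(\frac9{10}\Big)^{(k-1)/2}<0.991\quad(3\le k\le6).\tag{2}$$

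Fix $0\le j\le k\le6$. Take *centres* $z_1=\dots=z_j=x$ and $z_1'=\dots=z_j'=x'$, and further centres $z_i,z_i'$ for $j<i\le k$. Apart from these identifications, the centres are independent and uniform. Let $B_i,B_i'$ be prescribed subfamilies, each of size at most $N$, of another family of independent uniform points.

Let $S_{j,k}$ be the expected number of choices $y_i\in B_i$, $y_i'\in B_i'$ such that $\chi(z_i,y_i)=\chi(z_i',y_i')$ for all $i\le k$ and these $k$ classes are distinct.

**Lemma 2.3 (Star count)** *We have $S_{j,k}=O((N^2/m)^k\mu_j^d)$ and $S_{2,2}\le2(N^2\beta/m)^2(1+O(\eta))$.*

**Proof** First let $j=k\ge1$. Distinctness of the classes forces the $y_i$ to be distinct, and likewise the $y_i'$. There are $O(N^{2k-l})$ choices in which the two lists share exactly $l$ points. Fix one such choice. Its probability is at most $\sum_{\varepsilon\in\{\pm1\}^k}\theta(\varepsilon)^d$, where, with all points now one-dimensional,
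$$\theta(\varepsilon)=2^{-k}\,\mathbb E\prod_i(1+\varepsilon_ia_i),\qquad a_i=\operatorname{sgn}(x-y_i)\operatorname{sgn}(x'-y_i').$$
In any subproduct of the $a_i$, integrate out the partners that occur once. The result has the form
$$\mathbb E\Big[(xx')^n\prod_v\operatorname{sgn}(x-v)\operatorname{sgn}(x'-v)\Big]=\mathbb E\Big(\int x^n\prod_v\operatorname{sgn}(x-v)\,dx\Big)^2\ge0 .$$
Hence $\theta(\varepsilon)\le\theta(+,\dots,+)$.

Condition on $x,x'$ and form the $2\times2$ matrix
$$\mathsf M_{ab}=\mathbb P(\operatorname{sgn}(x'-U)=a,\ \operatorname{sgn}(x-U)=b).$$
It is nonnegative and triangular, with
$$\psi:=\operatorname{tr}\mathsf M=1-|x-x'|/2,\qquad\varphi:=\mathbf 1^{\top}\mathsf M^2\mathbf 1=(1+xx')/2 .$$
Its determinant is nonnegative, so Cayley–Hamilton gives $\mathsf M^2\le\psi\mathsf M$ entrywise.

The arcs $y_i\to y_i'$ form disjoint paths and cycles. The constraints $a_i=1$ along a path of $n$ arcs have probability $\mathbf 1^\top\mathsf M^{n+1}\mathbf 1\le\varphi\psi^{n-1}$. Along a cycle of $n$ arcs they have probability $\operatorname{tr}\mathsf M^n\le\psi^n$. There are $k-l$ paths, so Hölder's inequality gives
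$$\theta(\varepsilon)\le\mathbb E\varphi^{k-l}\psi^l\le2^{-k}\mu_k\big(\|\psi\|_k/\|\varphi\|_k\big)^l .$$
Here $\mathbb E\varphi^k=2^{-k}\mu_k$ and $\mathbb E\psi^k=2/(k+2)$. By (2) the ratio of norms is less than $\sqrt2$. Since $N\ge2^{d/2}$, the first bound follows for $j=k$.

For $k=2$ the ratio is $\sqrt{9/5}$, so the choices with $l\ge1$ contribute $O(\eta(N^2\beta/m)^2)$. Those with $l=0$ contribute at most $N^4\sum_{\sigma\ne\tau}(w_{\sigma\tau}/m^2)^2=2(N^2\beta/m)^2$.

For $j<k$, add the indices $i>j$ one at a time, dropping distinctness for their classes. There are three cases.

- If $y_i\ne y_i'$ and at least one of them is new, the constraint has conditional probability $1/m$. There are at most $N^2$ choices.
- If $y_i=y_i'$ is new, the probability is at most $(4/3)^d/m\le N/m$. There are at most $N$ choices.
- If neither point is new, there are $O(1)$ choices.

Each index therefore costs a factor $O(N^2/m)$. ∎

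### 2.4 Multilinear extensions

Extend $F:\{0,1\}^{\mathcal C}\to[-1,1]$ to the cube by $F(b)=\pi_b[F]$. Its mixed derivatives satisfy $|\partial_TF|\le2^{|T|}$ and
$$\pi_b[F(y)(y-b)_T]=(b(1-b))_T\,\partial_TF(b),\qquad\sum_{T\subseteq\mathcal C}(b(1-b))_T\,(\partial_TF(b))^2\le1.\tag{3}$$
The second relation follows from the first by Parseval's identity. If $b$ and $b+h$ lie in the cube, Taylor's theorem gives
$$\Big|F(b+h)-\sum_{|T|<k}h_T\,\partial_TF(b)\Big|\le2^k\sum_{|T|=k}|h_T|.\tag{4}$$

For $r>0$ put $s=rN^3\beta/m$. We assume $s\le s_0$ for a fixed $s_0$, on which implicit constants may depend. Lemma 2.1 and $N^2\ge2m$ give
$$rN\le2s(9/10)^{d/2}.\tag{5}$$

**Lemma 2.4 (One small step)** *Let $1\le n\le N$. Let the random vector $b$ be measurable for a $\sigma$-field $\mathcal A$, and let $\mathbb E[h\mid\mathcal A]=0$. Suppose that $b$ and $b+h$ lie in the cube, that $1-b_\tau\ge n/(32N)$ for all $\tau$, and that $h_\tau=0$ whenever $b_\tau=0$. With $0/0=0$, suppose also that*
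$$\mathbb E\sum_{|T|=k}|h_T|\le d^{O(1)}(rN)^k\qquad(3\le k\le7),$$
$$\mathbb E\sum_{|T|=k}\frac{\mathbb E[h_T\mid\mathcal A]^2}{b_T}\le d^{O(1)}r^k\mu_k^d\qquad(3\le k\le6).$$
*Then*
$$\mathbb E[F(b+h)-F(b)]=\mathbb E\sum_{|T|=2}h_T\,\partial_TF(b)+O(\eta s/n).$$

**Proof** Use (4) with $k=7$. The linear term has mean zero. By (5) and $(9/10)^7<0.48$, the expected remainder is $d^{O(1)}(rN)^7=O(\eta s/N)$.

For $3\le k\le6$, the expected term of order $k$ has absolute value at most $d^{O(1)}(rN)^k$. By (3) and Cauchy–Schwarz, it is also at most $d^{O(1)}(rN/n)^{k/2}\mu_k^{d/2}$. The geometric mean of these bounds, with weights $1-2/k$ and $2/k$, is
$$d^{O(1)}(rN)^{k-1}\mu_k^{d/k}/n .$$
This is $O(\eta s/n)$ by (2) and (5). ∎

## 3 Martingale estimates for the missed classes

Reveal the points in order and put $P_\tau(u)=\mathbb E[I_\tau\mid X_1,\dots,X_u]$. Thus $P(0)=p$ and $P(N)=I$.

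Fix $u\in[N]$, and write $n=N-u+1$ and $P=P(u-1)$. The *past* is $\{X_1,\dots,X_{u-1}\}$. A *completion* $B$ consists of the past and $n-1$ fresh uniform points. Define
$$\kappa_\tau(x)=\mathbb P(B\text{ is $\tau$-free and contains a $\tau$-partner of }x\mid\text{past}),$$
$$\ell_\tau(x)=\mathbb E[\text{number of $\tau$-partners of $x$ in }B\mid\text{past}].$$
Put $\bar\kappa_\tau=\int\kappa_\tau$ and $\bar\ell_\tau=\int\ell_\tau$. Then
$$P(u)-P=\bar\kappa-\kappa(X_u).$$
For $|T|=2$, the conditional covariance of the two increments indexed by $T$ is $\Theta_T=\int\kappa_T-\bar\kappa_T$. Here $\bar\kappa_T$ is the product of the two means.

Let $\mathcal G_{\tau,u}$ be the event $\sum_{v<u}g_\tau(X_v)\le\delta m$. Let $\mathcal U$ be the event that, for every $\tau$, the set of points with a $\tau$-partner among $X_1,\dots,X_{\lceil N/2\rceil}$ has measure greater than $1/(8N)$. Put $\mathcal G_u=\bigcap_\tau\mathcal G_{\tau,u}$, intersected with $\mathcal U$ when $u>\lceil N/2\rceil$. The events $\mathcal G_u$ decrease in $u$, and each depends only on its past.

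**Lemma 3.1 (Regular pasts)**

(a) *$\mathbb P(\mathcal G_N^c)\le d^{O(1)}2^{-d/2}$.*

(b) *On $\mathcal G_{\tau,u}$, $\kappa_\tau(x)\le(1+O(\delta))P_\tau\ell_\tau(x)$.*

(c) *On $\mathcal G_u$, $P_\tau\le e^{-n/(8N)}$ and $P_\tau(u)\le e^{-(n-1)/(8N)}$ for every $\tau$.*

**Proof** (a). The product formula gives $\int(g_\tau/m)^j\le2^j(j+1)^{-d}$. Therefore
$$\mathbb E\Big(\sum_{v\le N}g_\tau(X_v)/m\Big)^3=O(N4^{-d}+N^26^{-d}+N^38^{-d})=O(d^{3/2}2^{-3d/2}).$$
Markov's inequality and a union bound handle the events $\mathcal G_{\tau,N}$.

For $\mathcal U$, let $\Omega_v$ be the set of points with a $\tau$-partner among $X_1,\dots,X_v$, and put $\phi_v=|\Omega_v\setminus\Omega_{v-1}|$. Condition on $X_1,\dots,X_{v-1}$ with $|\Omega_{v-1}|\le1/(8N)$. By Cauchy–Schwarz, the mean of $\phi_v$ is
$$\frac1m\int_{\Omega_{v-1}^c}g_\tau\ge\frac1m\Big(1-\sqrt{(4/3)^d/(8N)}\Big)\ge\frac1{2m}.$$
Its second moment is at most $(4/3)^d/m^2$. For $\vartheta=\frac m2(3/4)^d$, the conditional mean of $e^{-\vartheta\phi_v}$ is thus at most $1-\vartheta/(4m)$. Iterating,
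$$\mathbb P\Big(|\Omega_{\lceil N/2\rceil}|\le\frac1{8N}\Big)\le\exp\Big(\frac{\vartheta}{8N}-\frac{\vartheta N}{8m}\Big)\le e^{-\vartheta/(8N)} .$$
Since $\vartheta/N$ grows exponentially in $d$, a union bound finishes (a).

(b). Let $f_j$ be the conditional probability that the past together with $j$ fresh points is $\tau$-free, so that $P_\tau=f_n$. An additional fresh point has a partner in the past with probability at most $\delta$. Its pair with a specified fresh point has class $\tau$ with probability $1/m$, independently of the other $j-1$ fresh points. Hence
$$f_{j+1}\ge(1-\delta)f_j-(j/m)f_{j-1},$$
with no last term for $j=0$. As $N/m=o(\delta)$, induction gives $f_{j+1}\ge(1-2\delta)f_j$ for $j<N$. A union bound over partners now gives
$$\kappa_\tau(x)\le f_{n-1}\,\#\{v<u:\chi(x,X_v)=\tau\}+(n-1)f_{n-2}\frac{g_\tau(x)}m\le(1-2\delta)^{-2}P_\tau\ell_\tau(x),$$
where the term with $f_{n-2}$ is absent for $n=1$.

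(c). We have $P_\tau(u)\le f_{n-1}$. If $u>\lceil N/2\rceil$, then $\mathcal U$ gives $f_j\le(1-1/(8N))^j$. Otherwise $n-1\ge N/2-1$, and Lemma 2.2 gives $f_n\le f_{n-1}\le e^{-1/5}$. ∎

Put $H=(pN^2\beta/m)^2=p^2\sum_T\Lambda_T^2$.

**Lemma 3.2 (Moments)** *For $2\le k\le7$ and $|T|=k$, we have $\mathbb EP_T=p^k(1+O(\eta))$. Moreover,*
$$\mathbb E\sum_{|T|=k}P_T\int(\ell+\bar\ell)_T=O((pN)^k),\qquad\mathbb E\sum_{|T|=k}\int(\kappa+\bar\kappa)_T=O((pN)^k),\tag{6}$$
$$\mathbb E\sum_{|T|=k}P_T\Big(\int(\ell+\bar\ell)_T\Big)^2\le d^{O(1)}p^k\mu_k^d\qquad(k\le6),\tag{7}$$
$$\mathbb E\sum_{|T|=2}P_T\Big(\int\ell_T\Big)^2\le(1+O(\eta))H,\qquad\mathbb E\sum_{|T|=2}P_T\bar\ell_T^{\,2}=O(\eta H).\tag{8}$$

**Proof** Represent every factor $P_\tau$, $\ell_\tau$ or $\kappa_\tau$ using its own fresh points and the common past. Give each barred factor its own independent centre. Lemma 2.2 then evaluates $\mathbb EP_T$.

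In the other expressions, sum over the choice of a partner for each $\ell$-factor. For a $\kappa$-factor this sum gives an upper bound. Delete the chosen partners from every set that is required to be free, which can only enlarge the event. Given the centres and partners, the $k$ distinct classes are determined and all other points remain independent and uniform. By Lemma 2.2, the freeness requirements contribute a factor $p^k(1+O(\eta))$.

In (6) there are $O(N^k)$ choices of partners. For (7), first use
$$\Big(\int(\ell+\bar\ell)_T\Big)^2\le2^k\sum_{S\subseteq T}\Big(\int\ell_S\Big)^2\bar\ell_{T\setminus S}^{\,2}.$$
The terms with $|S|=j$ contribute $O(p^kS_{j,k})$, and $\mu_j\le\mu_k$. The two sums in (8) are at most $\frac12p^2(1+O(\eta))$ times $S_{2,2}$ and $S_{0,2}$, respectively. Apply Lemma 2.3. ∎

**Proposition 3.3 (A bound without cancellation)** *We have $D_N=O(N^3e^{-2\lambda})$.*

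**Proof** Telescope $\mathbb EF(I)-F(p)$ along $P(u)$ and apply (4) with $k=2$. The linear terms have mean zero. By (6), each of the $N$ remainders has expected absolute value $O((pN)^2)$. ∎

This bound is small only when $\lambda$ exceeds $\frac34d\ln2$. To go further we identify the covariance in square mean.

**Lemma 3.4 (Covariance of the increments)** *With $0/0=0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G_u}\sum_T\frac{(\Theta_T-P_T\Lambda_T)^2}{P_T}\Big]=O(\delta H).$$

**Proof** In the term $T=\{\sigma,\tau\}$, enlarge $\mathcal G_u$ to $\mathcal G_T=\mathcal G_{\sigma,u}\cap\mathcal G_{\tau,u}$. By Lemma 3.1(b) and (8), $\bar\kappa_T$ contributes $O(\eta H)$, so it suffices to treat $\int\kappa_T$ in place of $\Theta_T$. Lemmas 3.1(b) and 3.2 also give
$$\mathbb E\sum_T\mathbf 1_{\mathcal G_T}\frac{(\int\kappa_T)^2}{P_T}\le(1+O(\delta))H,\qquad\mathbb E\sum_TP_T\Lambda_T^2=(1+O(\eta))H .$$
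After expanding the square, it remains to prove
$$\sum_Tw_T\,\mathbb E\Big[\mathbf 1_{\mathcal G_T}\int\kappa_T\Big]\ge(1-O(\eta))p^2N^2\beta^2.\tag{9}$$

Take conditionally independent completions $B,B'$ and an independent point $x$. The expectation in (9) is the probability that $\mathcal G_T$ holds, $B$ is $\sigma$-free and contains a $\sigma$-partner of $x$, and $B'$ is $\tau$-free and contains a $\tau$-partner of $x$. For distinct $y\in B$ and $z\in B'$, consider the subevent on which:

1. $\chi(x,y)=\sigma$, $\chi(x,z)=\tau$ and $\chi(y,z)\notin T$;
2. $B\setminus\{y,z\}$ is $\sigma$-free and $B'\setminus\{y,z\}$ is $\tau$-free;
3. no other point of $B\cup B'$ is a $\sigma$- or $\tau$-partner of $x$, $y$ or $z$;
4. $\mathcal G_T$ holds.

These subevents are disjoint, because $y$ and $z$ are the unique partners of $x$ in their classes.

Condition on $x,y,z$ satisfying 1, and put $J=\sum_{v\in\{x,y,z\}}(g_\sigma(v)+g_\tau(v))$. By Lemma 2.2, condition 2 has probability $p^2(1+O(\eta))$. Its probability is at most $2p^2$ after conditioning on any one further point, since that point may be deleted.

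A union bound shows that 2 holds and 3 fails with probability at most $4p^2NJ/m$. Markov's inequality shows that 2 holds and 4 fails with probability at most $2p^2(2N+J)/(\delta m)$. Thus 2–4 hold with probability at least
$$p^2\big(1-O(\eta)-O(NJ/m)\big).$$

There are at least $(N-1)(N-2)$ choices of $(y,z)$. Multiply by $w_{\sigma\tau}$, sum over ordered pairs $\sigma\ne\tau$, and divide by two. Lemma 2.1 and (1) give (9). ∎

## 4 Comparison with a mixture of product laws

Let $0<\rho\le1$, and obtain $I^\rho$ by retaining each missed class independently with probability $\rho$. Put $r=\rho p$ and $s=rN^3\beta/m$, and assume $e^{-d}\le s\le s_0$. Thinning will reduce the case $s_N\to\infty$ to the critical window.

Put $L=d^6$. Take a uniform point $X'$ and an independent Bernoulli variable $\epsilon$ of mean $L^{-2}$. Define
$$q_\tau=\epsilon\min\{LNg_\tau(X')/m,\ 1/L\},\qquad\bar q=\mathbb Eq_\tau,\qquad\zeta=\bar q-q,\qquad\Gamma=\mathbb E\zeta\zeta^\top .$$
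The mean $\bar q$ is the same for all classes, and
$$N\bar q\le N^2/(Lm)\le3d^{-5}.\tag{10}$$
The rare factor $\epsilon$ makes the mean small while keeping the covariance close to $\Lambda$. This will keep the interpolation inside the cube.

Let $q^{(v)}$, $v\in[N]$, be independent copies of $q$, also independent of the sample, and put $\zeta^{(v)}=\bar q-q^{(v)}$. Define $Q_j$ as the mixture of the laws $\pi_b$ with
$$b=r\Big(1+\sum_{v\le j}\zeta^{(v)}\Big).$$
Here and in arguments of $F$, coordinates outside $[0,1]$ are clipped to that interval. In particular $Q_0=\pi_r$.

**Lemma 4.1 (The replacement increments)**

(a) *With probability at least $1-e^{-d^2/2}$, $\sum_vq_\tau^{(v)}\le\delta$ for all $\tau$. On this event every partial sum of the $\zeta^{(v)}$ has supremum norm at most $\delta$.*

(b) *$\sum_T(\Gamma_T-\Lambda_T)^2=O(\eta)\sum_T\Lambda_T^2$, and the operator norm satisfies $\|\Gamma\|\le N^2/m$.*

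(c) *$|\zeta_\tau|\le(LN/m)(g_\tau(X')+1)$ and $\|\zeta\|_1\le2LN$. For $k\le6$, $\sum_{|T|=k}(\mathbb E|\zeta_T|)^2\le d^{O(1)}\mu_k^d$.*

**Proof** (a). Since $Lq_\tau\le1$, we have $\mathbb Ee^{Lq_\tau}\le e^{2L\bar q}$. By (10), the failure probability is at most $me^{-d^2+6d}$. The claim about partial sums also uses (10).

(b). Put $R=m/(NL^2)$ and $\tilde w_{\sigma\tau}=\int\min(g_\sigma,R)\min(g_\tau,R)$. Then $\Gamma_{\sigma\tau}=(N/m)^2\tilde w_{\sigma\tau}-\bar q^2$, and
$$(w_{\sigma\tau}-\tilde w_{\sigma\tau})^2\le\frac{w_{\sigma\tau}}R\int g_\sigma g_\tau(g_\sigma+g_\tau).$$
By Lemma 2.1 and (1), the right sides sum to at most $2m^2(14/9)^d/R=O(\eta m^2\beta^2)$. Also $m^2\bar q^4\le\beta^{-2}\sum_T\Lambda_T^2$. This proves the first claim. For the second, $\Gamma\preceq\mathbb Eqq^\top$, and the latter matrix is nonnegative with row sums at most $N^2/m$.

(c). The first two bounds follow from the definition and $\sum_\tau g_\tau=m$. For an independent copy $\zeta''$ built from a point $X''$, they give
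$$\langle|\zeta|,|\zeta''|\rangle\le\frac{L^2N^2}m\Big(3+\frac12\sum_\pm\prod_i(1\pm X_i'X_i'')\Big).$$
The required sum is at most $\mathbb E\langle|\zeta|,|\zeta''|\rangle^k\le d^{O(1)}\mu_k^d$. ∎

**Theorem 4.2 (Mixture approximation)** *We have*
$$d_{\rm TV}(\mathcal L(I^\rho),Q_N)\le O(s/d)+d^{O(1)}2^{-d/2}.$$

**Proof** Put $\gamma(u)=1+\sum_{v>u}\zeta^{(v)}$ and $V(u)=\rho\gamma(u)P(u)$. For $|F|\le1$,
$$\mathbb EF(V(N))=\mathbb EF(I^\rho),\qquad\mathbb EF(V(0))=Q_N[F].$$
Let $\mathcal H_u$ be the event that $\sum_{v>u}q_\tau^{(v)}\le\delta$ for all $\tau$, and put $\mathcal E_u=\mathcal G_u\cap\mathcal H_u$. Since $\mathcal G_u$ decreases and $\mathcal H_u$ increases, the indices at which $\mathcal E_u$ holds form an interval. Hence
$$\sum_{u=1}^N\mathbf 1_{\mathcal E_u}\big(F(V(u))-F(V(u-1))\big)\tag{11}$$
telescopes and is bounded by $2$ in absolute value. On $\mathcal G_N\cap\mathcal H_0$ it equals $F(V(N))-F(V(0))$. By Lemmas 3.1(a) and 4.1(a), it suffices to show that (11) has mean $O(s/d)$.

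Fix $u$. Let $\mathcal A$ be generated by the past and the $q^{(v)}$ with $v>u$, so that $\mathcal E_u\in\mathcal A$. Write $\gamma=\gamma(u)$. On $\mathcal E_u$ set
$$b=\rho\gamma P,\qquad h=\rho\gamma(\bar\kappa-\kappa(X_u)),\qquad h'=\rho P\zeta^{(u)},$$
and set all three to zero elsewhere. Both increments are conditionally centred. On $\mathcal E_u$ we have $V(u)=b+h$, $V(u-1)=b+h'$ and $|\gamma-1|\le\delta$.

The vectors $b$, $b+h$ and $b+h'$ are nonnegative, because $1-\delta-1/L>0$. By Lemma 3.1(c) and $\bar q\le1/(16N)$,
$$b+h\le e^{(n-1)(\bar q-1/(8N))}\le1,\qquad\max(b,b+h')\le e^{-n/(16N)}\le1-\frac n{32N}.$$
Lemma 3.1(b) gives $|h|\le2\rho P(\ell(X_u)+\bar\ell)$. So (6) and (7) verify the moment hypotheses of Lemma 2.4 for $h$. For $h'$ they follow from Lemma 4.1(c), independence, and $\mathbb EP_T\le2p^{|T|}$.

The $u$-th term of (11) therefore has mean
$$\rho^2\,\mathbb E\Big[\mathbf 1_{\mathcal E_u}\sum_T(\gamma_T\Theta_T-P_T\Gamma_T)\,\partial_TF(b)\Big]+O(\eta s/n).$$
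Write
$$\gamma_T\Theta_T-P_T\Gamma_T=\gamma_T(\Theta_T-P_T\Lambda_T)+(\gamma_T-1)P_T\Lambda_T+P_T(\Lambda_T-\Gamma_T).$$
Lemmas 3.2, 3.4 and 4.1(b) then give
$$\mathbb E\Big[\mathbf 1_{\mathcal E_u}\sum_T\frac{(\gamma_T\Theta_T-P_T\Gamma_T)^2}{P_T}\Big]=O(\delta H).$$
By (3) and Cauchy–Schwarz, the mean of the $u$-th term is
$$O\big(\rho(N/n)\sqrt{\delta H}\big)+O(\eta s/n)=O(d^{-2}s/n),$$
since $\rho N\sqrt H=s$. Finally, $\sum_{n\le N}1/n=O(d)$. ∎

## 5 The total-variation threshold

We keep the assumptions of Section 4. The mixtures $Q_j$ turn out to be asymptotic exponential tilts of $\pi_r$ by one quadratic statistic. Put
$$G(y)=\frac1{rm\beta}\sum_Tw_T(y-r)_T,\qquad t_j=\frac{sj}N .$$

**Lemma 5.1 (Evolution of the mixture)** *For $0\le j\le N$ we have $Q_j[|G-t_j|]\le2$. Uniformly in $j<N$ and $|F|\le1$,*
$$Q_{j+1}[F]-Q_j[F]=\frac sN\big(Q_j[F\,(G-t_j)]+o(1)\big).$$

**Proof** Put $\xi=\sum_{v\le j}\zeta^{(v)}$ and $b=r(1+\xi)$. Both $\|G\|_\infty$ and $N/s$ are $e^{O(d)}$. By Lemma 4.1(a), we may therefore restrict all expectations involving $\pi_b$ to the event $\|\xi\|_\infty\le\delta$. There $b(1-b)=r(1+o(1))$, because $r\to0$ by (5).

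Lemma 4.1(c) lets us apply Lemma 2.4 with $h=r\zeta^{(j+1)}$ and $n=N$. This gives
$$Q_{j+1}[F]-Q_j[F]=\mathbb E\sum_Tr^2\Gamma_T\,\partial_TF(b)+o(s/N).$$
By (3) and Lemma 4.1(b), replacing $r^2\Gamma_T$ by $\Lambda_T(b(1-b))_T$ costs $o(rN^2\beta/m)=o(s/N)$. The first identity in (3) then yields
$$Q_{j+1}[F]-Q_j[F]=\frac sN\big(\mathbb E\,\pi_b[FG_2]+o(1)\big),\qquad G_2=\frac1{rm\beta}\sum_Tw_T(y-b)_T .$$
Since $\pi_b[G_2^2]\le(1+\delta)^2$, both assertions will follow from $\mathbb E\,\pi_b[|G-G_2-t_j|]=o(1)$.

Let $W$ be $w$ with its diagonal set to zero, so that $\operatorname{tr}W^2=2m^2\beta^2$. Then $G-G_2=G_1+G_0$, where
$$G_1=\frac{\langle y-b,W\xi\rangle}{m\beta},\qquad G_0=\frac{r\langle\xi,W\xi\rangle}{2m\beta}.$$
Lemma 4.1(b) gives
$$\mathbb E\,\pi_b[G_1^2]\le\frac{2rN\operatorname{tr}(W\Gamma W)}{m^2\beta^2}\le\frac{4s}\beta\to0 .$$

The moments of $G_0$ can be computed without the restriction on $\xi$. By Lemma 4.1(b) again,
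$$\mathbb EG_0=\frac{rj}{m\beta}\sum_Tw_T\Gamma_T=t_j+o(1).$$
Expand $G_0$ into the terms $\langle\zeta^{(v)},W\zeta^{(v')}\rangle$. The part with $v\ne v'$ has variance at most
$$\frac{r^2N^2\operatorname{tr}(W\Gamma W\Gamma)}{2m^2\beta^2}\le r^2N^2\|\Gamma\|^2\le(s/\beta)^2 .$$
By Lemma 4.1(c), $|\langle\zeta,W\zeta\rangle|$ is at most $(4/3)^d(2LN)^2$, and its mean is at most
$$(LN/m)^2\sum_{\sigma\ne\tau}w_{\sigma\tau}(w_{\sigma\tau}+3)=O(L^2N^2\beta^2).$$
The part with $v=v'$ therefore has variance at most $d^{O(1)}(s/\beta)^2(4/3)^d/N$. Both variances tend to zero. ∎

**Proposition 5.2 (Profile of the mixture)** *We have $d_{\rm TV}(Q_N,\pi_r)=O(s)$. If $s\to s_\infty\in(0,\infty)$, then $d_{\rm TV}(Q_N,\pi_r)\to2\Phi(s_\infty/2)-1$.*

**Proof** Summing Lemma 5.1 over $j$ gives the first assertion. For the second, fix $M$ and put
$$F_j=F\,\mathbf 1[|G|\le M]\,e^{-t_jG+t_j^2/2}.$$
These functions are uniformly bounded, and
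$$F_{j+1}\Big(1+\frac sN(G-t_j)\Big)=F_j+O(N^{-2}).$$
Lemma 5.1 gives $Q_{j+1}[F_{j+1}]=Q_j[F_j]+o(1/N)$. Sum these relations, and then absorb the exponential factor, which is bounded on $\{|G|\le M\}$, into $F$. Uniformly in $j$ and $|F|\le1$, we obtain
$$Q_j[F;\ |G|\le M]=\pi_r\big[Fe^{t_jG-t_j^2/2};\ |G|\le M\big]+o(1).\tag{12}$$

Lemma 5.1 also gives $Q_j(|G|>M)\le(2+s_0)/M$. In particular $G$ is tight under $Q_0=\pi_r$. Let $G_\infty$ be a subsequential limit. In (12) take $F=1$ and $t_j\to t\in[0,s_\infty]$, and then let $M\to\infty$ through continuity points. This gives $\mathbb Ee^{tG_\infty}=e^{t^2/2}$. A Laplace transform that is finite on a nondegenerate interval determines the law by its values there, so $G_\infty$ is standard normal.

Now take $j=N$ in (12), optimise over $F$, and let $M\to\infty$. The distance converges to
$$\tfrac12\,\mathbb E\big|e^{s_\infty G_\infty-s_\infty^2/2}-1\big|=2\Phi(s_\infty/2)-1 .\qquad∎$$

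**Theorem 5.3 (Total-variation threshold for the missed set)** *Let $s_N=N^3e^{-\lambda_N}(5/18)^{d/2}$.*

(a) *As $d\to\infty$, uniformly over all $N$ with $\lambda_N\ge1$,*
$$D_N=2\Phi(s_N/2)-1+o(1).$$

(b) *There is an absolute constant $C$ such that, whenever $1\le\lambda_N\le d$,*
$$D_N\le C\min\{s_N,\ N^3e^{-2\lambda_N}\}.$$

(c) *Put $\alpha=\frac12\ln\frac{20}9$ and $c_N^*=\lambda_N-\alpha d-\frac32\ln(\alpha d)$. Let $d\to\infty$ with $\lambda_N\ge1$. Then $D_N\to0$ iff $c_N^*\to+\infty$, and $D_N\to1$ iff $c_N^*\to-\infty$. If $c_N^*\to c\in\mathbb R$, then $D_N\to2\Phi(e^{-c}/2)-1$.*

**Proof** For $1\le\lambda\le d$ and $\rho=1$, Lemmas 2.1 and 2.2 give $s=s_N(1+O(\eta))$. Also $s_N\ge e^{\alpha d-\lambda}$, with $\alpha>0.399$, so $s\ge e^{-d}$.

(b). Bounded $d$ is absorbed into $C$. Proposition 3.3 gives the second bound. It implies the first when $\lambda\ge0.7d$, because then $e^{-\lambda}\le(5/18)^{d/2}$.

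If $\lambda<0.7d$, then $s_N\ge e^{-0.301d}$, so $d^{O(1)}2^{-d/2}=O(s_N)$. We may assume $s_N\le1$. Theorem 4.2 and Proposition 5.2 then give $D_N=O(s_N)$.

(a). It suffices to treat sequences along which $s_N\to s_\infty\in[0,\infty]$ and either $\lambda>d$ throughout or $\lambda\le d$ throughout.

If $\lambda>d$, then $s_N\to0$. Applying Lemma 2.2 to the largest subsample of intensity at most $d$ gives $p=O(e^{-d})$. Both laws give the zero vector mass at least $1-mp$, so $D_N\le mp\to0$.

Let $\lambda\le d$. If $s_\infty=0$, use (b). If $0<s_\infty<\infty$, use Theorem 4.2 and Proposition 5.2 with $\rho=1$. If $s_\infty=\infty$, fix $s_0>0$ and choose $\rho\le1$ so that $s=s_0$. Thinning maps $\pi_p$ to $\pi_r$ and cannot increase total variation. Hence
$$\liminf D_N\ge\lim d_{\rm TV}(\mathcal L(I^\rho),\pi_r)=2\Phi(s_0/2)-1 .$$
Let $s_0\to\infty$.

(c). Since $N^2\sim2^d\lambda_N$, we have $s_N\sim(\lambda_N/(\alpha d))^{3/2}e^{-c_N^*}$. For $\lambda_N\ge1$ this tends to $0$, $e^{-c}$ or $\infty$ when $c_N^*$ tends to $+\infty$, $c$ or $-\infty$, respectively. Apply (a). The converses follow by passing to subsequences. ∎

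**Remark 5.4 (Location and centring)** *The ratio of the new threshold to the covering threshold tends to $\alpha/\ln2\approx0.576$. When $c_N^*\to c$,*
$$\mathbb EZ_N\sim\tfrac12e^{-c}(\alpha d)^{-3/2}(9/5)^{d/2}.$$
*The comparison law uses the exact marginal $p_N$. Although $p_N=e^{-\lambda_N}(1+O(\eta))$ for $1\le\lambda_N\le d$, we do not claim that it can be replaced by $e^{-\lambda_N}$ when exponentially many classes are missed.*

## 6 Consequences for Poisson approximation and negative feedback

**Corollary 6.1 (The Poisson process)** *Theorem 5.3 remains true when $\pi_p$ is replaced by the Poisson process on $\mathcal C$ with intensity $p_N$ at each class. In particular, $d_{\rm TV}(\mathcal L(Z_N),\mathrm{Poisson}(\mathbb EZ_N))\to0$ whenever $c_N^*\to+\infty$. If $\lambda_N=(d-1)\ln2+O(1)$, both distances are $O(d^{3/2}2^{-d/2})$, and*
$$\mathbb P(Z_N=0)=e^{-\mathbb EZ_N}+O(d^{3/2}2^{-d/2}).$$

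**Proof** The distance between $\pi_r$ and the Poisson process of intensity $r$ is at most $mr^2$. For $\lambda\le d$ and $s\le s_0$, this is $o(s)$ by (5). For $\lambda\le d$ and $r=p$, it is also $O(N^3e^{-2\lambda})$. For $\lambda>d$ we have $mp^2\to0$. Thinning preserves Poisson processes, so the proof of Theorem 5.3 carries over.

Passing to the total count cannot increase the distance. In the covering window, $N^3e^{-2\lambda}=O(d^{3/2}2^{-d/2})$. ∎

If $\lambda_N-(d-1)\ln2\to c$, then $\mathbb EZ_N\to e^{-c}$. The corollary thus contains the Poisson limit and the probability $\exp(-e^{-c})$ of Pan (2026, Theorem 5.1).

Now fix a hidden class $\sigma^*$, and suppose a learner is given the sample pairs that are incomparable under $\sigma^*$. The classes consistent with these negative examples are $\sigma^*$ and the missed classes (Pan, 2026, proof of Lemma 6.1).

**Corollary 6.2 (Law of the negative version space)** *Let $d\to\infty$ and $\lambda_N\to\infty$. Form a random set that contains $\sigma^*$, and contains each other class independently with probability $p_N$. Its total-variation distance from the set of classes consistent with the negative examples is $2\Phi(s_N/2)-1+o(1)$.*

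**Proof** The two laws are the images of $\pi_p$ and $\mathcal L(I)$ under the map that sets coordinate $\sigma^*$ to one. Resetting that coordinate to zero recovers the original vector with probability $1-p$ under either law. The distance therefore lies between $D_N-2p$ and $D_N$. Since $p\to0$, Theorem 5.3(a) applies. ∎

## 7 Remaining questions

Theorem 5.3(b) is an upper bound. We have not determined the exact order of $D_N$ when it is exponentially small.

The lower bounds concern the full missed set and use the positions of its classes. They do not locate the threshold for Poisson approximation of the count $Z_N$ alone, which may occur earlier.

Continuity of the coordinate laws enters through the fact that each pair hits exactly one class. With ties, one pair hits a subcube of directions, and Lemma 2.2 needs a replacement.
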